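# When the transient becomes permanent: slow reinforcement learning in networked Prisoner's Dilemma and Chicken games

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider Bush–Mosteller learners who play the Prisoner's Dilemma or Chicken in pairs, with a common fixed aspiration between maximin and the payoff to mutual cooperation. A finite population is known to end in universal cooperation, although its expected motion points to a mixed equilibrium. We show that for slow learners in large populations the expected motion gives the right prediction, independently of the network. Suppose that every player initially defects with probability at least $a>0$, and that the learning rate $l$ is below a threshold depending only on the payoffs, the aspiration and $a$. Then, on every connected graph with $N$ players, each player's probability of cooperating approaches an explicit value $p^*$, up to a mean error $O(\sqrt l)$, and this approximation lasts until time $e^{cN/l}$. The value $p^*$ and all constants are the same for all graphs, and the order $N/l$ of the exponent cannot be improved. On infinite connected graphs of bounded degree the approximation lasts forever. It also holds asymptotically on finite graphs, from every initial state, if players make mistakes with a probability between $e^{-cN/l}$ and $\sqrt l$.

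*JEL classification:* C73; D85

*Keywords:* Reinforcement learning; Bush and Mosteller; Networks; Slow learning; Self-correcting equilibrium; Contact process

## 1. Introduction

The reinforcement model of Bush and Mosteller (1955), henceforth the BM model, makes two competing predictions in social dilemmas. Learners may hover around a mixed *self-correcting equilibrium* (SCE), or a run of luck may carry them into a *self-reinforcing equilibrium* (SRE) of permanent cooperation. Macy and Flache (2002) identified both by simulation and called the passage between them stochastic collusion.

Izquierdo et al. (2007) gave this picture a mathematical form. With slow learning, two players follow an ordinary differential equation (ODE) towards the SCE, but they eventually leave it and cooperate forever. Those authors concluded that the ODE describes transient behavior and can fail asymptotically, as Börgers and Sarin (1997) had found for positive stimuli. They extended the convergence result to finite populations, remarked that larger groups need longer, and argued that transient behavior is probably what one observes in real social systems.

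Their argument leaves open which of the two predictions describes a society. The usual approximation theorems fix the number of players before making the learning rate small. In a large population with a given learning rate, unlikely runs of cooperation occur somewhere all the time. They might accumulate or spread, and a suitable network of small communities, hubs and bottlenecks might help them to do so.

We prove that, for slow learners in the Prisoner's Dilemma and Chicken with aspirations between maximin and the cooperative payoff, no connected graph has this effect. If initial defection probabilities are bounded away from zero, every player settles near the same explicit cooperation probability. This regime lasts for a time exponential in $N/l$, where $N$ is the number of players and $l$ the learning rate. It is permanent on infinite graphs of bounded degree, and exponentially rare mistakes make it permanent on finite graphs. The threshold on $l$ and the error bounds do not depend on the size, degrees or shape of the graph. We also treat unequal interaction rates and find the order of isolation at which the conclusion fails.

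The closest evidence is numerical. Cimini and Sánchez (2014) simulated a variant of BM learning and found a cooperation level that was insensitive to the network, in line with the experiment of Gracia-Lázaro et al. (2012). In those studies a player uses one action against all neighbors at once, whereas we keep the pairwise meetings of Izquierdo et al. (2007). Zhou et al. (2018) obtained network-independent predictions under weak selection for aspiration-based switching rules, which have neither learned probabilities nor lock-in. Benaïm and Weibull (2003) developed ODE approximations and exit-time bounds for well-mixed populations of pure strategists.

Convergence times on graphs have been studied for the deterministic win-stay, lose-shift rule. That rule reaches cooperation quickly on cycles and slowly on complete graphs (Dyer et al., 2002), and slowly on certain trees and expanders (Mossel and Roch, 2007). This dependence on the graph contrasts with what we find for slow learners.

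Our proof compares the learning process with a contact process. For that process, Mountford et al. (2016) and Schapira and Valesin (2017) proved long survival on general graphs by passing to a spanning tree. Their results do not apply here, because our recovery rates are proportional to degrees and a spanning tree discards too much. We instead count cuts in space-time. Easo et al. (2025) count cuts by generating them at random, and Hartarsky et al. (2026), building on recent adaptations of Karger's contraction algorithm, derive percolation from weighted isoperimetric inequalities in this way. We claim no novelty for that principle. We develop it for an oriented space-time network, with the finite-population bounds that the learning problem needs.

## 2. The BM model on a network

Players meet in pairs to play a symmetric $2\times2$ game. Mutual cooperation pays $R$ and mutual defection pays $P$. A lone defector receives $T$ and her partner receives $S$. All players have aspiration $A$ and learning rate $l\in(0,1)$. Throughout the paper we assume

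$$\max\{S,P\}<A<R<T. \tag{1}$$

This covers every Prisoner's Dilemma and every Chicken game with an aspiration strictly between maximin and $R$. The magnitudes of the four stimuli are

$$(\tau,\rho,\pi,\sigma)=\frac{(T-A,\;R-A,\;A-P,\;A-S)}{\max\{T-A,\,A-P,\,A-S\}}.$$

They lie in $(0,1]$, and $\tau>\rho$.

Player $x$ defects with probability $q_x$ and cooperates with probability $p_x=1-q_x$. After a game, the BM rule changes $q=q_x$ as follows.

| | Partner cooperated | Partner defected |
|---|---|---|
| $x$ cooperated | $q-l\rho q$ | $q+l\sigma(1-q)$ |
| $x$ defected | $q+l\tau(1-q)$ | $q-l\pi q$ |

We allow trembling hands, as in Izquierdo et al. (2007, 2008). Each intended action is independently reversed with probability $\varepsilon\ge0$, and players learn from the actions actually taken.

A *network* is a finite or countable set $V$ of $N\ge2$ players with symmetric rates $w_{xy}\ge0$, where $w_{xx}=0$. Each pair $\{x,y\}$ plays at the times of an independent Poisson process of rate $w_{xy}$. Put $d_x=\sum_yw_{xy}$. We assume that the $d_x$ are bounded and bounded away from zero, and choose the unit of time so that $\inf_xd_x=1$. The upper bound ensures that infinite systems are well defined. It enters none of our constants.

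For $B\subset V$, let $w(\partial B)=\sum_{x\in B,\,y\notin B}w_{xy}$. The *isolation index* $\kappa$ is the least number in $[1,\infty]$ such that

$$d_x\le e^{\kappa\sqrt{|B|}}\,w(\partial B)\qquad\text{for all finite }B\ne V\text{ and all }x\in B. \tag{2}$$

By a *graph* we mean a network with equal rates on the edges of a connected simple graph, of bounded degree if infinite. At least one edge leaves each $B$ in (2), so $d_x\le|B|\,w(\partial B)$. Hence **every graph has $\kappa=1$**. Uniform random matching is the complete graph.

The letters $c$ and $C$ denote positive constants. They depend only on the payoffs, on $A$ and, where it appears, on a lower bound $a$ for the initial defection probabilities. When $N=\infty$, we read $e^{cN/l}$ as $\infty$ and $e^{-cN/l}$ as $0$.

## 3. Attractors of the networked system

Let $\varepsilon=0$. Suppose a player who defects with probability $u$ meets one who defects with probability $v$. The expected change in $u$ is $lF(u,v)$, where

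$$F(u,v)=(\tau-\rho)(1-v)u(1-u)+v\left[\sigma(1-u)^2-\pi u^2\right].$$

The ODE associated with the expected motion is therefore

$$\dot q_x=l\sum_yw_{xy}F(q_x,q_y). \tag{3}$$

Universal cooperation, $q\equiv0$, is an SRE. Following Izquierdo et al. (2007), an SCE is an asymptotically stable critical point of the ODE. Define

$$p^*=\frac{\sqrt{A-P}}{\sqrt{A-P}+\sqrt{A-S+T-R}},\qquad q^*=1-p^*. \tag{4}$$

For $(T,R,P,S)=(4,3,1,0)$ and $A=2$, this gives the familiar two-player value $p^*\approx0.37$.

**Proposition 1.** *On every network, $q\equiv q^*$ is an SCE in the supremum norm. It attracts every solution of (3) with $\inf_xq_x(0)>0$.*

All proofs are in Appendix A.

## 4. Transient dynamics

For a finite population without trembles, the *lock-in time* $\Lambda$ is the time of the last defection, or $0$ if there is none.

**Proposition 2.** *Fix $a\in(0,1]$. There are $c,C>0$ such that the following hold on every network, whenever $\kappa l\le c$, $0\le\varepsilon\le\sqrt l$ and $q_x(0)\ge a$ for all $x$.*

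(i) *For every player $x$ and every time $t\le e^{cN/l}$,*
$$\mathrm E\,|p_x(t)-p^*|\le C\left(\sqrt l+e^{-clt}\right).$$

(ii) *If $N<\infty$ and $\varepsilon=0$, then $\Pr\{\Lambda\le e^{cN/l}\}\le e^{-cN/l}$.*

On graphs the first hypothesis is simply $l\le c$. One may therefore fix the learning rate and let the population grow in any manner. Statement (i) concerns each individual, so the center of a star and its leaves cooperate with nearly the same probability.

The mechanism is as follows. A player who seldom defects is pushed towards defection by either kind of partner. Against a cooperator, defection is reinforced more strongly than cooperation. Against a defector, cooperation is punished. She can approach certain cooperation only through an exponentially unlikely run, and partners who still defect then tend to undo it.

The difficulty is that a well-connected player has many more opportunities for such a run than any one of her ties has to undo it. The proof shows that her ties nevertheless suffice collectively, however the network is arranged.

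## 5. Asymptotic behavior

In an infinite population the time limit in Proposition 2 disappears. In a finite population, very rare mistakes have the same effect.

**Proposition 3.** *There are $c,C>0$ such that, on every network with $\kappa l\le c$,*

$$\limsup_{t\to\infty}\ \sup_x\ \mathrm E\,|p_x(t)-p^*|\le C\sqrt l$$

*in each of the following cases:*

(i) *$N=\infty$, $0\le\varepsilon\le\sqrt l$, and $q_x(0)\ge a>0$ for all $x$;*

(ii) *$\varepsilon>0$ and $e^{-cN/l}\le\varepsilon\le\sqrt l$, with an arbitrary initial state.*

In these cases the ODE does approximate the asymptotic behavior of the BM model. Statement (i) shows that convergence to universal cooperation, which holds on every finite graph without trembles, fails for slow learners on every infinite graph. Statement (ii) shows how fragile that convergence is on finite graphs. It applies even if everybody starts as a certain cooperator.

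## 6. Sharpness and scope

The next result shows that the exponent in Proposition 2 has the right order. It also determines that order under uniform random matching without assuming slow learning.

**Proposition 4.** *Let $\varepsilon=0$ and let $l\in(0,1)$ be arbitrary.*

(i) *On every finite graph, $\mathrm E\Lambda\le N^{CN}e^{CN/l}$ from every initial state.*

(ii) *On the complete graph, $\mathrm E\Lambda\le e^{CN/l}$ from every initial state. If $q_x(0)\ge a>0$ for all $x$, then also $\Pr\{\Lambda\le e^{cN/l}\}\le Ce^{-cN/l}$.*

On general graphs, the exponents in Propositions 2(ii) and 4(i) have the same order when $l\log N$ is bounded. We do not prove a matching upper bound outside that range.

The lower bound on the tremble probability and the bound on isolation are both needed.

**Proposition 5.** *There is $C>0$ such that, for every $l\in(0,1)$ and every initial state, $\mathrm E\,p_x(t)\ge1-2e^{-1/l}$ in each of the following cases:*

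(i) *the network is a finite graph, $\varepsilon\le N^{-CN}e^{-CN/l}$, and $t\ge N^{CN}e^{CN/l}$;*

(ii) *$\varepsilon=0$, player $x$ belongs to a pair $B$ with $w(\partial B)\le e^{-C/l}$, and $t\ge e^{C/l}$.*

For example, take a long chain of pairs, with rate $1$ within pairs and rate $\frac12e^{-C/l}$ between consecutive pairs. Its isolation index is of order $1/l$, and its players become almost certain to cooperate after a time independent of $N$. Thus the condition $\kappa l\le c$ cannot be relaxed to allow an arbitrary constant.

Our results do not cover the Stag Hunt. There $T<R$, so a cooperating partner no longer pushes a player towards defection.

## 7. Conclusions

For slow BM learners in the Prisoner's Dilemma and Chicken, under assumption (1), stochastic collusion does not scale to large connected populations. Changing the graph alters neither the cooperation level, beyond an error of order $\sqrt l$, nor the exponential lower bound on the wait for universal cooperation. Unequal interaction rates can change this conclusion only if they isolate some group to a degree exponential in $1/l$. In infinite populations, and in large populations with rare mistakes, the self-correcting equilibrium describes asymptotic as well as transient behavior.

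## Appendix A. Proofs

**Notation.** Constants may change from line to line. Lemma 1 is a survival estimate for a contact process. Lemma 2 transfers it to the learners and shows that each player is unlikely to be close to certain cooperation. Lemma 3 supplies a Lyapunov function away from that boundary.

Given $\eta\in(0,1)$, let $\xi_t^B$ be the Markov chain on finite subsets of $V$, started at $B$, in which each member $x$ adds $y$ at rate $w_{xy}$ and is removed at rate $\eta d_x$. Members are called infected. Since the $d_x$ are bounded, the chain is dominated by a linear birth process. See Liggett (1985) for the graphical construction and the duality method.

We use the following theorem of Karger and Stein (1996).

**(KS)** *If every cut of a weighted graph with $n$ vertices has weight at least $\mu>0$, then for each integer $\alpha\ge1$ at most $n^{2\alpha}$ cuts have weight at most $\alpha\mu$.*

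**Lemma 1.** *There is an absolute constant $C_0$ with the following property. If $\eta=e^{-4\lambda}$ and $\lambda\ge C_0\kappa$, then for every finite nonempty $B$ and every $t\le e^{\lambda N/C_0}$,*

$$\mathrm E\,\eta^{|\xi_t^B|}\le e^{-\lambda|B|/C_0}.$$

**Proof.** *Step 1: cells.* Give each player a time line. Draw arrows from $x$ to $y$ at rate $w_{xy}$ and recovery marks on line $x$ at rate $\eta d_x$, all independently. Infection travels forward along lines and across arrows, and is stopped by marks. On each line, independently, add a mark at time $t$ with probability $\eta$. Then $\mathrm E\,\eta^{|\xi_t^B|}$ is the probability of *extinction*, meaning that no infection continues beyond time $t$.

Divide line $x$ into *cells* $i=(x,n)$, $n\ge0$, with time intervals

$$I_i=[n\lambda/d_x,\,(n+1)\lambda/d_x).$$

Write $i^+=(x,n+1)$. A cell is *late* if it starts after $t$, and *marked* if it contains a mark. Cells are marked independently, each with probability at most $(\lambda+1)e^{-4\lambda}$.

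Introduce two kinds of weighted arcs:

- a vertical arc $i\to i^+$, of weight $1$;
- for cells $i$ and $j$ on different lines $x$ and $y$, an oblique arc $i\to j^+$, of weight $w_{xy}|I_i\cap I_j|/\lambda$.

The oblique arcs leaving a cell have total weight $1$. By symmetry of $w$, so do those entering any cell $j^+$. Thus every cell has outgoing weight $2$ and incoming weight at most $2$.

For a finite set $U$ of cells, let $\operatorname{out}(U)$ be the weight of the arcs leaving $U$, and $\operatorname{cut}(U)$ the weight of those leaving or entering it. Summing over the cells of $U$ gives

$$\operatorname{cut}(U)\le2\operatorname{out}(U). \tag{A.1}$$

Vertical arcs are always *present*. An oblique arc $i\to j^+$ is present if there is an arrow from $x$ to $y$ during $I_i\cap I_j$. These events are independent, and an oblique arc of weight $s$ is absent with probability $e^{-\lambda s}$.

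A mark in $i$ *blocks* the vertical arc $i\to i^+$. A mark in $i$ or $j$ blocks the oblique arc $i\to j^+$. An arc is *open* if it is present and not blocked. An open arc carries infection from the start of its first cell to the start of its second.

*Step 2: isoperimetry.* Every finite nonempty set $U$ of cells satisfies

$$\operatorname{cut}(U)\ge1,\qquad \operatorname{cut}(U)\ge\min\left\{N,\left(\frac{\log|U|}{3\kappa}\right)^2\right\}. \tag{A.2}$$

To see this, put $z=\operatorname{cut}(U)$ and suppose that $U$ meets $s$ lines. A vertical arc leaves $U$ on each of them, so $z\ge s\ge1$.

Assume $z<N$. Let $B_r$ be the set of players whose cell at time $r$ is in $U$. Then $B_r\ne V$, and (2) gives

$$|U|=\frac1\lambda\int_0^\infty\sum_{x\in B_r}d_x\,dr\le se^{\kappa\sqrt s}\cdot\frac1\lambda\int_0^\infty w(\partial B_r)\,dr.$$

The last factor is the weight of the oblique arcs $i\to j^+$ with $i\in U$ and $j\notin U$. Those with $j^+\notin U$ leave $U$. For each $j\notin U$ with $j^+\in U$, the remaining arcs have total weight at most $1$, which is the weight of the entering arc $j\to j^+$. The factor is therefore at most $z$. Hence $|U|\le z^2e^{\kappa\sqrt z}\le e^{3\kappa\sqrt z}$, proving (A.2).

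*Step 3: the probability of a barrier.* Fix a finite set $U$. Let $m_i$ be the weight of the arcs leaving $U$ that a mark in $i$ would block. Then $m_i\le3$ and $\sum_im_i\le2\operatorname{out}(U)$. Given the marks, the probability that no open arc leaves $U$ is at most

$$\exp\Big(-\lambda\operatorname{out}(U)+\lambda\sum_{i\text{ marked}}m_i\Big).$$

Average over the marks, using $e^{\lambda m_i}-1\le m_ie^{3\lambda}/3$ and $(\lambda+1)e^{-\lambda}\le1$. This yields

$$\Pr\{\text{no open arc leaves }U\}\le e^{-(\lambda-1)\operatorname{out}(U)}. \tag{A.3}$$

*Step 4: solid sets.* Form an undirected weighted multigraph $H$ on the cells. It contains every arc, with its weight. It also contains a *link* of weight $1/\lambda$ parallel to each present arc, and links of the same weight forming a path through $B\times\{0\}$. Almost surely every cell meets finitely many links. Let $h(U)$ be the weight in $H$ between $U$ and its complement.

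Call a finite set $U$ *solid* if:

- it contains $B\times\{0\}$ and no late cell;
- it is connected by the links inside it;
- every component of its complement, under the links inside the complement, is infinite.

Suppose extinction occurs. The cells reachable from $B\times\{0\}$ by open arcs form a finite set $U_0$ without late cells. Add to $U_0$ the finite link-components of its complement. Each is linked to $U_0$, so there are finitely many. None contains a late cell, since the vertical ray above a late cell avoids $U_0$. The resulting set is solid, and no open arc leaves it.

For fixed $U$, solidity depends only on the presence of arcs that do not cross its boundary. It is therefore independent of the event in (A.3), and also of $h(U)$. Moreover $\mathrm E\,h(U)\le2\operatorname{cut}(U)$, so $h(U)\le4\operatorname{cut}(U)$ with probability at least $1/2$. By (A.1) and (A.3),

$$\Pr\{\text{extinction}\}\le\sum_U\Pr\{U\text{ solid}\}\,e^{-(\lambda-1)\operatorname{cut}(U)/2}\le2\,\mathrm E\sum_{U\text{ solid}}e^{-(\lambda-1)h(U)/8}. \tag{A.4}$$

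*Step 5: counting solid sets.* Fix $H$ and an integer $k\ge1$. We claim that the number of solid sets with $h(U)\le k$ is at most

$$\exp\left[C_1k\left(\kappa+\log\lambda+\frac{\log(1+t)}N\right)\right], \tag{A.5}$$

where $C_1$ is absolute.

Run the following random version of Borůvka's merging procedure. Initially each cell is a class. In each round $m=0,1,\dots$, every finite class independently picks one of its boundary edges in $H$, with probability proportional to weight. Classes joined by picked edges then merge. After $m$ rounds, every finite class has at least $2^m$ cells.

Stop after $J$ rounds, where $J$ is the least integer with $(J/5\kappa)^2\ge\min\{k+1,N\}$. By (A.2), a class acting in round $m<J$ has boundary weight at least

$$\psi_m=\max\{1,(m/5\kappa)^2\}.$$

Say that $U$ is *found* if it is a class at some stage, or a union of classes at the end.

We first bound from below the probability of finding a given solid $U$ with $h(U)\le k$. It is enough that no class picks an edge crossing the boundary of $U$ until $U$ becomes a class or the procedure ends. Consider any such history.

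For an acting class, let $z$ be the weight of its crossing edges and $s$ the weight of its other boundary edges. Solidity gives $s\ge1/\lambda$. Call the class *fragile* if $s<1/4$. Put $s'=\max\{s,1/4\}$ and $D=z+s'$, so that $D\ge\psi_m$. Considering $z\le s'$ and $z>s'$ separately gives

$$\log\frac D{s'}\le2z\,\frac{\log(4D)}D\le2z\,\frac{\log(4\psi_m)}{\psi_m}.$$

The class avoids the crossing edges with probability $s/(z+s)$. This equals $s'/D$ if it is not fragile, and is at least $\lambda^{-1}s'/D$ if it is. In each round the numbers $z$ sum to at most $2k$.

At most $8k$ fragile classes occur in the entire history. Indeed, they form a forest under inclusion. Assign to each leaf the class itself, and to each node with exactly one child the difference between the node and that child. The assigned sets are nonempty and disjoint. Each has boundary weight at least $1$, of which less than $1/2$ is noncrossing. So there are at most $4k$ of them, and the nodes with several children are no more numerous than the leaves.

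Since $\sum_m\log(4\psi_m)/\psi_m\le C_2\kappa$ for an absolute constant $C_2$, the product of the conditional probabilities of avoiding crossing edges is at least

$$\lambda^{-8k}e^{-4C_2\kappa k} \tag{A.6}$$

along every such history. Thus $U$ is found with at least this probability.

Next we bound how many of these sets one run can find. At most $J+1\le7\kappa\sqrt{k+1}$ occur as classes, because they all contain a fixed cell of $B\times\{0\}$. By (A.2), every finite nonempty union of final classes has boundary weight at least $\min\{k+1,N\}$. If $k<N$, no further set is found.

If $k\ge N$, then $V$ is finite. Contract each final class to a vertex, and identify all vertices that contain late cells. Every cut of the resulting finite graph has weight at least $N$. Applying (2) to the complement of a least active player gives $d_x\le e^{\kappa\sqrt N}$ for all $x$. The graph therefore has

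$$n\le2Ne^{\kappa\sqrt N}(1+t)$$

vertices. By (KS), at most $n^{4k/N}$ of its cuts have weight at most $k$. Dividing the number of sets that one run can find by (A.6) proves (A.5).

*Step 6: summation.* Every solid set meets at least $|B|$ lines, so $h(U)\ge|B|$. Group the sets in (A.4) by $k=\lceil h(U)\rceil\le2h(U)$. If $C_0$ is large, the hypotheses make (A.5) at most $e^{\lambda k/64}$. Hence

$$\Pr\{\text{extinction}\}\le2\sum_{k\ge|B|}e^{\lambda k/64-(\lambda-1)k/16}\le e^{-\lambda|B|/C_0}.\qquad\square$$

**Lemma 2.** *Fix $a\in(0,1]$. There are $b,c>0$ such that the following hold whenever $\kappa l\le c$ and $0\le\varepsilon\le\sqrt l$.*

(i) *If $q_x(0)\ge a$ for all $x$, then for all $x$ and all $t\le e^{cN/l}$,*
$$\Pr\{q_x(t)<b\}\le e^{-c/l}. \tag{A.7}$$
*If also $N<\infty$, then $\mathrm E\exp\left(-\sum_xq_x(t)/l\right)\le e^{-cN/l}$ for these $t$.*

(ii) *If $\varepsilon>0$ and $\varepsilon\ge e^{-cN/l}$, there is $t_0<\infty$ such that (A.7) holds for all $x$, all $t\ge t_0$ and all initial states.*

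**Proof.** Since $\tau>\rho$ and $\sigma>0$, we can choose $a_0\in(0,\min\{a,1/4\}]$ and $\theta\in(0,1/8]$ such that

$$F(u,v)\ge8\theta(u+v)\qquad(0\le u\le a_0,\ 0\le v\le1).$$

Define

$$g(u)=e^{-\theta\min\{u,a_0\}/l},\quad \gamma=g(a_0/2),\quad \beta=\theta l,\quad \zeta=\theta^2\varepsilon,\quad \eta=4\gamma/\beta.$$

Take $l$ small enough that $\sqrt l\le a_0/2$, $\gamma\le1/2$, and $\lambda=\frac14\log(1/\eta)\ge\theta a_0/(16l)$. Lemma 1 then applies when $\kappa l$ is small enough.

Let one game change the two players' defection probabilities from $(u,v)$ to $(u',v')$. We claim that

$$\mathrm E\,g(u')\le g(u)\left[1-\zeta-\beta(1-g(v))\right]+\beta\eta\,(1-g(u)), \tag{A.8}$$

$$\mathrm E\,g(u')g(v')\le(1-\zeta)g(u)g(v)+\beta\eta\left[(1-g(u))g(v)+g(u)(1-g(v))\right]. \tag{A.9}$$

Suppose first that $u>a_0/2$. A game multiplies each of $g(u)$ and $g(v)$ by at most $e^\theta$. The left sides are therefore at most $2\gamma$ and $2\gamma g(v)$. Since $2\gamma\le\beta\eta(1-g(u))$, both inequalities hold. By symmetry, (A.9) also holds if $v>a_0/2$.

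Now let $u\le a_0/2$. Write $\bar u=u+\varepsilon(1-2u)$ and $\bar v=v+\varepsilon(1-2v)$ for the probabilities of actually defecting, and put $\Delta=(u'-u)/l$. Then $u\le\bar u\le a_0$ and $u'\le a_0$. Also

$$\mathrm E\Delta=(1-\bar v)\left[\bar u\tau(1-u)-(1-\bar u)\rho u\right]+\bar v\left[(1-\bar u)\sigma(1-u)-\bar u\pi u\right].$$

For fixed $\bar u$ and $\bar v$, this expression decreases in $u$. Thus $\mathrm E\Delta\ge F(\bar u,\bar v)\ge8\theta(\bar u+\bar v)$.

We always have $|\Delta|\le1$, and $|\Delta|\le u$ after mutual cooperation. Hence $\mathrm E\Delta^2\le2(\bar u+\bar v)$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, we obtain

$$\mathrm E\,g(u')\le g(u)\left[1-6\theta^2(\bar u+\bar v)\right].$$

This implies (A.8), because $\bar u\ge\varepsilon$, $\bar v\ge v/2$ and $1-g(v)\le\theta v/l$. If also $v\le a_0/2$, the same calculation for the sum of the two increments gives

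$$\mathrm E\,g(u')g(v')\le g(u)g(v)\left[1-8\theta^2(\bar u+\bar v)\right],$$

which implies (A.9).

For finite $B$, put $\phi(t,B)=\mathrm E\prod_{x\in B}g(q_x(t))$. Apply (A.8) to pairs with one member in $B$ and (A.9) to pairs with both members in $B$. If $B\neq\emptyset$, these pairs have total rate at least $1$. Writing $\mathcal K$ for the generator of $\xi$, we get

$$\partial_t\phi(t,B)\le\beta\,\mathcal K\phi(t,\cdot)(B)-\zeta\mathbf 1_{\{B\ne\emptyset\}}\phi(t,B).$$

Here $0\le\phi\le1$, and both sides are bounded in absolute value by a multiple of $|B|$. Since $\xi$ is dominated by a linear birth process, Dynkin's formula applies. For $0\le s\le t$ it gives

$$\phi(t,B)\le\mathrm E\left[\phi(t-s,\xi^B_{\beta s})\exp\left(-\zeta\int_0^s\mathbf 1_{\{\xi^B_{\beta r}\ne\emptyset\}}\,dr\right)\right]. \tag{A.10}$$

In case (i), take $s=t$. Since $g(q_x(0))=\gamma^2\le\eta$, Lemma 1 gives a constant $c_1>0$ with

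$$\phi(t,B)\le\mathrm E\,\eta^{|\xi^B_{\beta t}|}\le e^{-c_1|B|/l}\qquad(t\le e^{c_1N/l}).$$

Taking $B=V$ and using $g(u)\ge e^{-u/l}$ proves the second assertion. Taking $B=\{x\}$ gives $\Pr\{q_x(t)<b\}\le e^{(\theta b-c_1)/l}$, which proves (A.7) for small $b$.

In case (ii), take $s=t_0=1/(\zeta l)$. Then $\beta s=1/(\theta\varepsilon)$ is within the time range of Lemma 1 if $c$ is small. For every $t\ge t_0$, (A.10) gives

$$\phi(t,\{x\})\le\Pr\{\xi^{\{x\}}_{\beta s}=\emptyset\}+e^{-\zeta s}\le e^{-c_1/l}+e^{-1/l}.$$

Inequality (A.7) follows as before. $\square$

**Lemma 3.** *For every $b\in(0,1)$ there are $\alpha>0$, an even integer $r\ge2$, and $\chi\in C^2[0,1]$ with $\chi'>0$ and $\chi(q^*)=0$, such that $\Psi=\chi^r$ satisfies*

$$\Psi'(u)F(u,v)\le-2\alpha\Psi(u)+\alpha\Psi(v)\qquad(0\le u\le1,\ b\le v\le1).$$

**Proof.** For $v>0$, the polynomial $F(\cdot,v)$ has degree at most two, is positive at $0$ and is negative at $1$. It has a unique root $f(v)$ in $(0,1)$. The odds $z=f(v)/(1-f(v))$ satisfy

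$$\pi z-\frac\sigma z=(\tau-\rho)\frac{1-v}v. \tag{A.11}$$

Thus $f$ is decreasing. Its fixed point satisfies $\pi z^2=\sigma+\tau-\rho$ and so equals $q^*$. Decreasing $b$ if necessary, assume $b\le f(1)$. Then $f$ maps $[b,1]$ into itself.

On $[b,1]$, define

$$\chi(u)=\log u-\log(1+\delta-u)+\text{const},$$

where $\delta>0$ is small and the constant makes $\chi(q^*)=0$. Extend $\chi$ to a $C^2$ function on $[0,1]$ with positive derivative.

On $[b,1)$ we have $u(1-u)\le1/\chi'(u)\le u(1+\delta-u)$. Differentiating (A.11) therefore gives

$$\frac{|(\chi\circ f)'(v)|}{\chi'(v)}\le\frac{(\tau-\rho)(1+\delta-v)}{v(\pi z+\sigma/z)}=\frac{\pi z-\sigma/z+(\tau-\rho)\delta/v}{\pi z+\sigma/z}.$$

For $v\in[b,1]$, the odds $z$ range over a compact subset of $(0,\infty)$. For small $\delta$ the ratio is thus at most some $\gamma_0<1$.

Write $X=\chi(u)$, $Y=\chi(v)$ and $Z=\chi(f(v))$. We have shown that $|Z|\le\gamma_0|Y|$. The quotient $F(u,v)/(f(v)-u)$ is affine in $u$ and positive at both endpoints. By compactness,

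$$\chi'(u)F(u,v)=-K(u,v)(X-Z),\qquad 0<K_1\le K(u,v)\le K_2.$$

Choose $\gamma_1\in(\gamma_0,1)$ and put $2\alpha=rK_1(1-\gamma_0/\gamma_1)$. If $|X|\ge\gamma_1|Y|$, then

$$\Psi'(u)F(u,v)=-rKX^{r-1}(X-Z)\le-2\alpha X^r.$$

Otherwise,

$$\Psi'(u)F(u,v)+2\alpha X^r\le rK_2|X|^{r-1}|Z|\le rK_2\gamma_1^{r-1}Y^r.$$

Since $\alpha/r$ does not depend on $r$, this is at most $\alpha Y^r$ for large even $r$. $\square$

The next two proofs use the comparison principle for linear differential inequalities with nonnegative off-diagonal coefficients. It is valid for bounded functions on $V$ because $\sup_xd_x<\infty$.

**Proof of Proposition 1.** Take $0<b\le f(1)$. The set $[b,1]^V$ is forward invariant, since $F(b,v)\ge0\ge F(1,v)$ for $v\in[b,1]$. On this set, Lemma 3 gives

$$\frac d{dt}\Psi(q_x)\le\alpha l\sum_yw_{xy}\left[\Psi(q_y)-2\Psi(q_x)\right].$$

As $d_x\ge1$, comparison yields $\sup_x\Psi(q_x(t))\le e^{-\alpha lt}\sup_x\Psi(q_x(0))$. Since $b$ can be arbitrarily small, both assertions follow. $\square$

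**Proof of Propositions 2 and 3.** Take $b$ from Lemma 2, with $a=1$ for Proposition 3(ii), and take $\Psi$ from Lemma 3. In one game, $|u'-u|\le l$ and

$$|\mathrm E(u'-u)-lF(u,v)|\le Cl\varepsilon\le Cl^{3/2}.$$

With $X=\chi(u)$, Taylor's theorem gives

$$\mathrm E\Psi(u')-\Psi(u)\le l\Psi'(u)F(u,v)+Cl\left(\sqrt l\,|X|^{r-1}+l|X|^{r-2}+l^{r-1}\right).$$

By Young's inequality, the last term is at most $l\left(\frac\alpha2\Psi(u)+Cl^{r/2}\right)$. Lemma 3 now implies, for all $u,v\in[0,1]$,

$$\mathrm E\Psi(u')-\Psi(u)\le l\left(-\tfrac32\alpha\Psi(u)+\alpha\Psi(v)+Cl^{r/2}+C\mathbf 1_{\{v<b\}}\right).$$

Put $m_x(t)=\mathrm E\Psi(q_x(t))$. On any time interval starting at $t_0$ on which (A.7) holds for all players,

$$m_x'\le l\sum_yw_{xy}\left(-\tfrac32\alpha m_x+\alpha m_y+C_3l^{r/2}\right)$$

for a constant $C_3$. Because $d_x\ge1$, the function

$$\|\Psi\|_\infty e^{-\alpha l(t-t_0)/2}+2C_3l^{r/2}/\alpha$$

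is a supersolution, and hence bounds every $m_x(t)$. Taking $r$th roots and using $\min\chi'>0$ gives

$$\sup_x\mathrm E|p_x(t)-p^*|\le C\left(\sqrt l+e^{-cl(t-t_0)}\right).$$

Lemma 2(i), with $t_0=0$, now proves Propositions 2(i) and 3(i). Lemma 2(ii) proves Proposition 3(ii).

For Proposition 2(ii), note that every player plays infinitely often. From state $q$, the probability that nobody ever defects again is therefore

$$\prod_x\prod_{n\ge0}\left[1-q_x(1-l\rho)^n\right]\le\exp\left(-\sum_x\frac{q_x}{l\rho}\right)\le\exp\left(-\sum_x\frac{q_x}l\right). \tag{A.12}$$

Take expectations at time $e^{cN/l}$ and apply Lemma 2(i). $\square$

**Proof of Proposition 4.** *Upper bounds.* Let the graph have $M\le N^2/2$ edges. Successive games take place on independent uniformly chosen edges. Call $x$ *stubborn* if $p_x<l\pi/2$. After a mutual defection, neither participant is stubborn.

Suppose $x$ is stubborn, and choose a neighbor $y$. With probability at least $1/(2M)$, the next game is between them and $x$ defects. Either $y$ also defects, or afterwards $q_y\ge l\sigma$ and $x$ is still stubborn. In the latter case the following game is a mutual defection between them with probability at least $l\sigma/(2M)$. Repeating this, a state without stubborn players is reached within $2N$ games with probability at least $(l\sigma/4M^2)^N$.

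On the complete graph there is a better bound. With $k\ge2$ stubborn players, the next game is a mutual defection between two of them with probability at least $k(k-1)/(4N^2)$. All but at most one are thus removed in consecutive games with probability at least $N!/(2N)^N\ge(2e)^{-N}$. The last one is removed as above.

From a state without stubborn players, the product in (A.12) is at least

$$\left[\frac{l\pi}2\prod_{n\ge1}\left(1-e^{-nl\rho}\right)\right]^N\ge\left[\frac{l\pi}2e^{-2/(l\rho)}\right]^N,$$

since $\int_0^\infty-\log(1-e^{-s})\,ds<2$. From every state, therefore, there is no defection after the next $2N$ games with probability at least $\delta$. Here $\delta=N^{-CN}e^{-CN/l}$ in general and $\delta=e^{-CN/l}$ on the complete graph.

Divide play into trials. Each consists of $2N$ games followed by a wait for the next defection, and a trial is final if that defection never comes. The expected number of trials is at most $1/\delta$.

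During a wait, each game of player $x$ multiplies $q_x$ by $1-l\rho$, and she takes part in each game with probability at least $1/M$. The probability that the wait ends at its $n$th game is thus at most $2(1-l\rho/M)^{n-1}$. The expected number of games up to the last defection is consequently at most

$$\frac{2N+2(M/l\rho)^2}\delta.$$

Games occur at total rate at least $1$, so the same bound holds for $\mathrm E\Lambda$. This proves both upper bounds.

*Lower bound on the complete graph.* Here $w_{xy}=1/(N-1)$. Put $Q=\sum_xq_x$ and $\theta=\sigma/16$. Since $F(u,v)\ge v(\sigma-3u)$, the drift of $Q/l$ is at least

$$Q\left(\sigma-\frac{3Q}{N-1}\right)\ge\frac{\sigma Q}2\qquad\text{when }Q\le\frac{\sigma N}{12}.$$

A game between $x$ and $y$ changes $Q/l$ by at most $2$, with second moment at most $8(q_x+q_y)$. These second moments, weighted by the rates, sum to at most $8Q$.

Using $e^{-z}\le1-z+z^2$ again, $e^{-\theta Q/l}$ has nonpositive drift when $Q\le\sigma N/12$. Elsewhere its drift is at most $Ne^{-\theta\sigma N/(12l)}$. By (A.12),

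$$\Pr\{\Lambda\le t\}\le\mathrm E\,e^{-\theta Q(t)/l}\le e^{-\theta aN/l}+tNe^{-\theta\sigma N/(12l)}.$$

Taking $t=e^{cN/l}$ with $c$ small completes the proof. $\square$

**Proof of Proposition 5.** In a finite system without trembles, $\mathrm E\,q_x(s)$ is the probability that $x$ defects in her first game after time $s$. It is at most $\mathrm E\Lambda/s$. By Proposition 4(i), on a finite graph it is at most $e^{-1/l}$, from every initial state, when $s=N^{C'N}e^{C'N/l}$ and $C'$ is large.

For (i), couple the process on $[t-s,t]$ with a process without trembles that starts from the same state. They agree unless a tremble occurs, which has probability at most $\varepsilon sN^2$. This is at most $e^{-1/l}$ if $C$ is large.

For (ii), the members of $B$ play each other at rate at least $1/2$. Couple them on $[t-s,t]$ with an isolated pair, taking $s=e^{C''/l}$ large enough for the preceding bound to apply to that pair. The coupling fails only if one of them meets an outsider. This has probability at most $s\,w(\partial B)\le e^{-1/l}$ for large $C$. $\square$
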